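# A Dichotomy for MAP Inference on Stable Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag and Vijayaraghavan (2018) showed that MAP inference in ferromagnetic Potts models becomes easy when the optimum survives constant-factor changes to the edge weights. We determine which other models behave this way. We prove a dichotomy for all finite families of weighted constraints, of any arity, over any finite label set, with arbitrary node costs. If a family avoids three explicit obstructions, constant stability makes the local LP relaxation tight, and a local search recovers the stable region of every instance. Otherwise no constant makes the LP tight, and no constant admits an efficient robust or certified algorithm unless P = NP. For general potentials that include a metric, we also show that the LP is an optimal robust algorithm at every level of stability. Among the sublinear smoothness priors on ordered labels, only Potts lets stability force the LP to be tight for every number of labels.

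## 1 INTRODUCTION

MAP inference is NP-hard for most models used in structured prediction, yet LP relaxations and local search often return optimal or nearly optimal labelings. One proposed explanation is *stability* (Bilu and Linial, 2010). The weights of a model are estimates, so an optimum worth computing should not depend on their exact values.

Fix a set $L$ of $k$ labels and a finite family $\Gamma$ of *potentials* $\theta:L^r\to\mathbb Q$, whose arities may differ. An instance has vertices $V$, rational node costs $c_u(a)$, and a list of factors. A factor $e$ has a scope $(e_1,\dots,e_r)$ of distinct vertices, a potential $\theta_e\in\Gamma$, and a rational weight $w_e\ge0$. The task is to minimize

$$Q(h)=\sum_{u\in V}c_u(h(u))+\sum_e w_e\,\theta_e(h(e))\tag{1}$$

over labelings $h:V\to L$, where $h(e)$ is the tuple of labels on the scope of $e$. We call $\Gamma$ a *constraint family* if each potential has the form $\mathbf 1[s\notin R]$, and we then identify the potential with the relation $R$. The ferromagnetic Potts model is the family whose only relation is equality. Every discrete Markov random field can be written with weighted constraints.

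**Definition 1** (Perturbation and stability). Let $\beta,\gamma\ge1$ be rational. A *$(\beta,\gamma)$-perturbation* replaces each weight $w_e$ by a number in $[w_e/\beta,\gamma w_e]$ and keeps the node costs. An instance is *$(\beta,\gamma)$-stable* if one labeling is the unique optimum of all these perturbations.

For the Potts model, Lang et al. (2018) proved that the local LP is tight on $(2,1)$-stable instances. They also proved that $\alpha$-expansion (Boykov et al., 2001) solves $(1,2)$-stable instances and recovers the stable part of weakly stable ones. Practical models also use higher-order terms, label hierarchies, ordering constraints and truncated distances, and their arguments do not say which of these are harmless.

**Question 1.** *For which models does a constant amount of stability make MAP inference tractable? When the LP fails on stable instances, can another algorithm do better?*

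Two kinds of guarantee are standard.

- A *robust* algorithm either returns an optimum or correctly reports that the instance is not $(\beta,\gamma)$-stable. A relaxation that is integral on stable instances gives such an algorithm.
- A *certified* algorithm returns, on every instance, an optimum of some $(\beta,\gamma)$-perturbation. An example is $\alpha$-expansion (Lang et al., 2021a).

**Our Results.** The main result classifies all constraint families. Section 3.3 defines three obstructions, whose presence can be decided from the tables of the relations.

**Informal Theorem** (Theorems 1–3). *Let $\Gamma$ be a finite constraint family.*

- *If $\Gamma$ has no obstruction, there is a constant $C$ such that the LP is tight on all $(C,C)$-stable instances, and a local search is $(C,C)$-certified.*
- *If $\Gamma$ has an obstruction, then for all $\beta,\gamma$ the LP fails on some $(\beta,\gamma)$-stable instance, and no efficient robust or certified algorithm exists unless P = NP.*

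The first case includes higher-order and hierarchical Potts models, submodular constraints, and pattern rewards. The second result concerns exact stability parameters and allows general potentials.

**Informal Theorem** (Theorem 4). *Suppose that $\Gamma$ contains a metric and that P ≠ NP. For each pair $(\beta,\gamma)$, an efficient robust algorithm exists if and only if the LP is tight on all $(\beta,\gamma)$-stable instances.*

Thus cycle inequalities, higher levels of a hierarchy, and other polynomial-time tightenings cannot lower the stability that such a model needs in the worst case. Finally, Theorem 5 shows that no constant amount of stability rescues the truncated linear and truncated quadratic priors of stereo vision.

The NP-hardness statements use one external result, a recent preprint on Uniform Sparsest Cut (OpenAI, 2026), stated in Section 3.4. The classification of when the LP is tight does not depend on it.

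## 2 RELATED WORK

Makarychev, Makarychev and Vijayaraghavan (2014) showed that a relaxation is integral on stable instances if it has a rounding that controls both violated and satisfied constraints. Angelidakis et al. (2017) refined this method for Multiway Cut, and Lang et al. (2018) adapted it to unperturbed node costs. Makarychev and Makarychev (2020) introduced certified algorithms and derived them from such roundings. Our deductions of Theorems 1 and 2 from a rounding follow these papers. What is new is the construction of a rounding for every constraint family that can have one. Later work on stable MAP inference weakens the stability assumption but keeps the Potts model (Lang et al., 2019, 2021a, 2021b).

Lower bounds for robust algorithms are known for individual problems. Makarychev et al. (2014) reduce non-uniform Sparsest Cut to stable Max Cut, and Angelidakis et al. (2017) treat covering problems. We know of no earlier classification under stability.

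Without stability, Kolmogorov and Živný (2013), building on Takhanov (2010), classified exact minimization with arbitrary node costs. Our classes of label pairs are modeled on their graph of pairs. Our closure under fusions is a form of the symmetric tournament pairs of Cohen et al. (2008). The boundary we obtain differs from theirs, since the Potts model with $k\ge3$ is NP-hard.

Under the Unique Games Conjecture, the LP gives optimal *approximation ratios* for metric labeling (Manokaran et al., 2008) and for minimum constraint problems containing the Potts term (Ene et al., 2013). See also Dalmau et al. (2018). Theorem 4 is an analogue for stability. It needs a different reduction, because an additive error in the soundness analysis can destroy stability.

Several other ideas are borrowed. We use set functions (Dalmau and Pearson, 1999), the majority argument of Baker and Pixley (1975), and the view of LP solutions as labelings of graph covers (Vontobel, 2013). Our draining process resembles the eating procedure of Bogomolnaia and Moulin (2001).

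## 3 BACKGROUND

### 3.1 LP Relaxation

A point of the *local LP* consists of a distribution $x_u$ on $L$ for each vertex and a distribution $\mu_e$ on tuples for each factor. The $i$-th marginal of $\mu_e$ must be $x_{e_i}$. The objective is

$$Q(x,\mu)=\sum_u\mathbb E_{a\sim x_u}c_u(a)+\sum_e w_e\,\mathbb E_{s\sim\mu_e}\theta_e(s).\tag{2}$$

The LP is *tight* if its minimum equals $\min_hQ(h)$.

### 3.2 Stability

Fix a labeling $g$. For a function $\xi:\mathbb R\to\mathbb R$, put

$$D_\xi(h)=\sum_u\big(c_u(h(u))-c_u(g(u))\big)+\sum_e w_e\,\xi\big(\theta_e(h(e))-\theta_e(g(e))\big).$$

Define $D_\xi(x,\mu)$ by taking expectations term by term, as in (2). We use the identity function $\mathrm{id}$ and

$$\psi(t)=\min(t/\beta,\gamma t),\qquad \varphi(t)=\max(t/\beta,\gamma t).$$

As $Q'$ ranges over the perturbed objectives, the least value of $Q'(h)-Q'(g)$ is $D_\psi(h)$, and the greatest is $D_\varphi(h)$. So the instance is stable with optimum $g$ exactly when $D_\psi(h)>0$ for all $h\ne g$. If $D_\varphi(h)<0$ for some $h$, then $g$ is optimal in no perturbation.

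The *stable region* is the set of vertices on which all optima of all perturbations agree. It contains every set on which the instance is weakly stable in the sense of Lang et al. (2018).

An algorithm is *pseudo-polynomial* if it runs in polynomial time when costs and weights are integers written in unary.

### 3.3 Obstructions

Let $\Gamma$ be a constraint family. We write $s[i\to a]$ for the tuple $s$ with its $i$-th coordinate replaced by $a$. An *arc* is an ordered pair of distinct labels. A *box* is a product $A_1\times\dots\times A_r$ of label sets.

**Definition 2** (Classes). A *link* of $R\in\Gamma$ is a pair $p,q\in R$ such that

- $p$ and $q$ differ in at least two coordinates, and
- they are the only minimizers over $R$ of some rational function $\lambda(s)=\sum_i\lambda_i(s_i)$.

The link ties together the arcs $(p_i,q_i)$ with $p_i\ne q_i$. Since $q,p$ is also a link, their reverses are tied together too. The transitive closure of these ties, over all of $\Gamma$, splits the arcs that occur in links into *classes*. All other arcs are *free*.

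Reversing the arcs of a class $K$ gives a class $-K$. We write $(a,b)\sim(c,d)$ when the two arcs lie in a common class. A *$K$-move* changes some coordinates of a tuple, each along an arc of $K$. It *breaks* $s\in R$ if the resulting tuple lies outside $R$.

**Definition 3** (Twins and chains). A *restriction* is the intersection of some $R\in\Gamma$ with a box. Labels $a,a'\in A\subseteq L$ are *twins in $A$* if, whenever a restriction has $i$-th projection exactly $A$, swapping $a$ and $a'$ in coordinate $i$ preserves it. This is an equivalence relation on $A$.

A *chain in $A$* is a triple $(a,b,c)$ of labels of $A$ such that $(a,b)\sim(b,c)$ and neither $a$ nor $c$ is a twin of $b$ in $A$. We then call $b$ a *middle label* of $A$. When no set is named, we mean a chain in $\{a,b,c\}$.

**Definition 4** (Obstructions). The family $\Gamma$ is *obstructed* if one of the following holds.

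- **(O1)** Some class satisfies $K=-K$.
- **(O2)** Some $s\in R\in\Gamma$ is broken by a $K$-move and also by a $(-K)$-move, and the two moves change disjoint sets of coordinates.
- **(O3)** There are $s\in R\in\Gamma$, coordinates $i\ne j$, a chain $(a,s_i,c)$ and a label $d$ such that none of $s[i\to a]$, $s[i\to c]$, $s[j\to d]$ lies in $R$.

Links can be found by linear programming, and the rest is a finite search. So the condition is decidable.

**Examples.**

1. *Hierarchical and higher-order Potts.* Fix nested partitions of $L$. Allow constraints that place all their vertices in a common block of one partition, or in a prescribed block. The two tuples of a link lie in different blocks. Hence each class lies in a product $B\times B'$, where $B,B'$ are the blocks of the coarsest partition separating the ends of its arcs. This excludes (O1) and all chains. If a satisfying tuple admits both a $K$-move and a $(-K)$-move, its block contains $B\cup B'$, so neither move breaks it. The family is unobstructed.
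2. *Pattern rewards.* If every relation is a box, for instance a single tuple, there are no links. The family is unobstructed. This covers Max Directed Cut.
3. *Submodular constraints.* If all potentials are submodular for one order on $L$, the LP is always tight (see Kolmogorov et al., 2015). By Theorem 3 the family is unobstructed.
4. *Obstructed families.* Max Cut has (O1). Potts together with the pattern $\{(a,b)\}$, $a\ne b$, has (O2) at $s=(a,b)$. For the constraint $u\le v$ on $\{1,2,3\}$, all increasing arcs form one class, and (O2) holds at $s=(2,2)$.

### 3.4 Sparsest Cut

For a graph on a set $W$ of $n$ vertices with rational capacities $\kappa\ge0$, let $\kappa(T)$ be the capacity leaving $T\subseteq W$. Let $\Phi$ be the minimum of $\kappa(T)/(|T|(n-|T|))$ over nonempty proper subsets.

**Fact** (OpenAI, 2026, Theorem 1.1). *For every constant $C>1$, it is NP-hard to distinguish $\Phi\le a$ from $\Phi>Ca$, given the graph and a rational $a>0$.*

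## 4 LP RELAXATION AND UNOBSTRUCTED FAMILIES

In this section and the next, $\Gamma$ is an unobstructed constraint family. We build a rounding whose marginals are exactly those of the LP point. Exactness is needed because node costs are never perturbed.

Choose one class from each pair $\{K,-K\}$, and call the chosen classes $K_1,\dots,K_m$. For $B\subseteq L$, let $\max_K(B)$ be the set of labels of $B$ that have no arc of $K$ to another label of $B$. The *core* $A^\circ$ of a nonempty set $A$ is obtained by repeatedly deleting a middle label of the current set until none remains.

> **Algorithm 1: Rounding.**
>
> Subroutine $\mathrm{Select}(A,\omega)$, for $\omega\in\{\pm1\}^m$:
>
> 1. Form $B$ by taking a uniformly random label from each twin class of $A$, using fresh randomness.
> 2. For $j=1,\dots,m$, replace $B$ by $\max_{\omega_jK_j}(B)$.
> 3. Return the remaining label.
>
> Let $\rho_A$ be the law of $\mathrm{Select}(A^\circ,\omega)$ for uniform $\omega$. Given an LP point $(x,\mu)$:
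>
> 1. *Drain* each $x_u$: start from $y_u(0)=x_u$ and move with velocity $-\rho_A$, where $A$ is the current support of $y_u$.
> 2. Draw one uniform time $\tau\in[0,1)$ and one uniform $\omega$, shared by all vertices.
> 3. Set $h(u)=\mathrm{Select}\big((\operatorname{supp}y_u(\tau))^\circ,\omega\big)$.

The appendix shows that these steps are well defined and proves the following lemma, which is the main technical step.

**Lemma 1** (Rounding guarantees). *There is an integer $C=C(\Gamma)\ge1$ such that, for every LP point, the output of Algorithm 1 satisfies*

$$\Pr[h(u)=a]=x_u(a),$$
$$\Pr[h(e)\notin R_e]\le C\,(1-\mu_e(R_e)),\qquad \Pr[h(e)\in R_e]\ge \mu_e(R_e)/C.$$

**Theorem 1.** *If $\Gamma$ is unobstructed, then on every $(C,C)$-stable instance the MAP labeling is the unique optimum of the LP.*

*Proof.* Let $g$ be the MAP labeling. Suppose that a different LP point $(x,\mu)$ has $Q(x,\mu)\le Q(g)$, and round it to $h$. Then $h\neq g$ with positive probability, so stability gives $\mathbb E D_\psi(h)>0$.

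Let $S$ be the set of factors that $g$ satisfies, and let $\Delta$ be the node cost of $x$ minus that of $g$. By Lemma 1,

$$\begin{aligned}\mathbb E D_\psi(h)&=\Delta+\sum_{e\in S}\frac{w_e}{C}\Pr[h(e)\notin R_e]-\sum_{e\notin S}Cw_e\Pr[h(e)\in R_e]\\&\le\Delta+\sum_{e\in S}w_e(1-\mu_e(R_e))-\sum_{e\notin S}w_e\mu_e(R_e).\end{aligned}$$

The last expression is $Q(x,\mu)-Q(g)\le0$, a contradiction. ∎

Solving the LP, and reporting instability if the solution is fractional, is therefore a robust polynomial-time algorithm.

## 5 LOCAL SEARCH AND UNOBSTRUCTED FAMILIES

We now drop the assumption that the whole instance is stable. The outcomes of Algorithm 1 take the place of expansion moves.

> **Algorithm 2: Local search.** Start from any labeling $f$ and repeat:
>
> 1. Form $Q^f$ by multiplying by $C$ the weights of the factors that $f$ satisfies and dividing the other weights by $C$.
> 2. Compute an optimum $(x,\mu)$ of the LP for $Q^f$. If its value is $Q^f(f)$, return $f$.
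> 3. Replace $f$ by an outcome of Algorithm 1 on $(x,\mu)$ whose energy $Q$ is at most the expected energy.

**Theorem 2.** *If $\Gamma$ is unobstructed, Algorithm 2 is a deterministic, pseudo-polynomial, $(C,C)$-certified algorithm. In particular, on every instance its output agrees with the MAP labeling on the $(C,C)$-stable region.*

*Proof.* The returned labeling minimizes $Q^f$, which is a $(C,C)$-perturbation. It remains to bound the running time.

Suppose that step 3 is reached. Define $S$ and $\Delta$ as in the previous proof, with $f$ in place of $g$. Lemma 1 gives

$$\mathbb E Q(h)-Q(f)\le\Delta+\sum_{e\in S}Cw_e(1-\mu_e(R_e))-\sum_{e\notin S}\frac{w_e}{C}\mu_e(R_e).$$

The right side equals $Q^f(x,\mu)-Q^f(f)<0$. With integer data, each round thus lowers $Q$ by at least one.

To implement step 3, enumerate the $2^m$ values of $\omega$ and the at most $k|V|$ time intervals on which all supports are constant. Given these, the vertices are labeled independently, and the method of conditional expectations applies. ∎

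## 6 COUNTEREXAMPLES AND HARDNESS

We show that a single finite counterexample to LP tightness yields NP-hardness, and then construct the counterexamples. Potentials are now arbitrary unless stated otherwise.

**From counterexamples to hardness.** Some relations can be enforced in a way that no perturbation affects.

**Definition 5** (Definable relations). The *definable* relations form the smallest family that

- contains all boxes and, for each $\theta\in\Gamma$ and each box, the set of minimizers of $\theta$ on that box; and
- is closed under conjunction on possibly overlapping sets of variables, under projection, and under taking the minimizers of a rational sum $\sum_i\lambda_i(s_i)$.

If $\Gamma$ contains a potential with $\theta(a,a)=0<\theta(a,b)$ for all $a\ne b$, such as a metric, then equality on $L$ is definable.

**Definition 6** (Seeds). Fix $\beta,\gamma$ and $\xi\in\{\mathrm{id},\varphi\}$. A *$\xi$-seed* consists of an instance with additional hard constraints given by definable relations, a labeling $g$ satisfying them, and a rational LP point $(x,\mu)$. For each hard constraint, $\mu$ includes a distribution on its satisfying tuples with the correct marginals. Call a vertex $u$ *regular* if equality on $\{g(u)\}\cup\operatorname{supp}x_u$ is definable. We require:

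- **(S1)** $D_\psi(h)\ge0$ for every $h$ that satisfies the hard constraints.
- **(S2)** $D_\xi(x,\mu)<0$.
- **(S3)** Each factor and each hard constraint contains at most one vertex that is not regular.

**Lemma 2** (Reduction). *Suppose that a $\xi$-seed exists. Then the LP is not tight on some $(\beta,\gamma)$-stable instance over $\Gamma$. Moreover, given an instance with unary integer data and a labeling $\hat g$, it is NP-hard to distinguish the following cases:*

1. *The instance is $(\beta,\gamma)$-stable with optimum $\hat g$.*
2. *Some labeling $F$ has $D_\xi(F)<0$ relative to $\hat g$.*

The proof is in the appendix. In case 1, robust and certified algorithms must return $\hat g$. In case 2, $\hat g$ is not optimal, so a robust algorithm cannot return it. If $\xi=\varphi$, a certified algorithm cannot return it either.

**Obstructed families.** The next theorem completes the dichotomy.

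**Theorem 3.** *Let $\Gamma$ be an obstructed constraint family. For all $\beta,\gamma$, the LP is not tight on some $(\beta,\gamma)$-stable instance. Unless P = NP, no pseudo-polynomial algorithm is $(\beta,\gamma)$-robust or $(\beta,\gamma)$-certified.*

*Proof.* By increasing a parameter we may assume $\beta=\gamma$. We construct a $\varphi$-seed. The two tuples of a link form a definable relation. Projecting links onto two coordinates and composing the results gives

$$(a,b)\sim(c,d)\quad\Longrightarrow\quad\{(a,c),(b,d)\}\text{ is definable.}\tag{3}$$

This includes the case of equal arcs, by composing a projection with its inverse.

*Obstruction (O2).* Let $s^+,s^-\notin R$ be the results of the two moves, and let $s'$ be the result of making both. Wherever $s^-$ and $s^+$ differ, $(s_i^-,s_i^+)\in K$. So $\{s^-,s^+\}$ is definable by (3).

Place this hard constraint and a factor $R$ of weight 1 on the same vertices, with no node costs, and take $g=s^-$. Both feasible labelings violate $R$, which gives (S1). Use the uniform distribution on $\{s^-,s^+\}$ for the hard constraint and the uniform distribution on $\{s,s'\}$ for the factor. Their marginals agree, and $D_\varphi(x,\mu)\le-1/(2\gamma)$. All vertices are regular by (3).

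*Obstruction (O1).* Take a link $p,q$ of a relation $R$ with arcs in $K=-K$, and a coordinate $i$ with $p_i\ne q_i$. The tuples $p[i\to q_i]$ and $q[i\to p_i]$ differ from $p,q$ and have the same total $\lambda$-value, so they do not both lie in $R$. If neither does, (O2) holds at $p$.

Otherwise exactly one does. Name the labels of some arc of $K$ as $(0,1)$. Using (3), tie coordinate $i$ to one $\{0,1\}$-variable and the other differing coordinates to a second one. Fix the remaining coordinates. This defines the relation $u\le v$ on $\{0,1\}$. Since $(0,1)\sim(1,0)$, negation is definable, and hence so is $u+v\le1$.

Impose both relations on two vertices $u,v$. Let $c_u(1)=-1$ be the only nonzero cost, and take $g=(0,0)$. Every feasible labeling has $u=0$, whereas the LP can give both vertices the uniform distribution. Both vertices are regular, so this is a seed.

*Obstruction (O3).* We may assume that (O1) and (O2) fail. Put $b=s_i$, and let $K$ be the class of $(a,b)$. Lemma A.3(i), applied to the chain and to its reverse, gives definable relations

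$$\{(a,y),(b,y'),(c,y')\}\quad\text{and}\quad\{(a,z),(b,z),(c,z')\}$$

with $(y,y'),(z,z')\in K$. Together they define equality on $\{a,b,c\}$. With (3) they also define

$$H=\{(u,u'):u=c\iff u'\ne a\}=\{(a,a),(b,a),(c,b),(c,c)\}.$$

Neither $s[i\to a][j\to d]$ nor $s[i\to c][j\to d]$ lies in $R$. Indeed, if the first did, property (T1) in the appendix would give $(s_j,d)\sim(b,a)$. The moves $b\to c$ and $s_j\to d$ would then form (O2). The second case is symmetric.

Fix $n>\gamma^2$ and build the following instance.

- Vertices $u_1,\dots,u_n$ satisfy $(u_l,u_{l+1})\in H$. At most one of them can have label $b$.
- A vertex $v$ is restricted to $\{d,s_j\}$ and pays $\gamma$ for label $s_j$.
- For each $l$, a factor $R$ of weight 1 has $u_l$ in coordinate $i$ and $v$ in coordinate $j$. Its other coordinates are vertices fixed to the labels of $s$.

Factor $l$ is satisfied exactly when $u_l=b$ and $v=s_j$. Let $g$ give every $u_l$ label $a$ and give $v$ label $d$. A feasible labeling satisfies at most one factor and pays $\gamma$ to do so, which gives (S1).

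For the LP point, choose uniformly among the $n$ feasible sequences that contain $b$, and set $x_v(s_j)=1/n$. In factor $l$, couple the events $u_l=b$ and $v=s_j$ so that they coincide. Then $D_\varphi(x,\mu)=\gamma/n-1/\gamma<0$. Only $v$ can fail to be regular. ∎

**Optimality of the LP.** Lemma 2 loses nothing in the stability parameters, so it also gives exact thresholds.

**Theorem 4.** *Let $\Gamma$ be a finite family of potentials in which equality on $L$ is definable, and fix $\beta,\gamma$. Either the MAP labeling is the unique LP optimum on every $(\beta,\gamma)$-stable instance, or both of the following hold: the LP is not tight on some such instance, and no pseudo-polynomial robust algorithm exists unless P = NP.*

*Proof.* Suppose that a stable instance with optimum $g$ has another LP point with $Q(x,\mu)\le Q(g)$. We may take this point to be rational. Lower every node cost $c_u(a)$ with $a\ne g(u)$ by a small rational $\eta>0$. The instance stays stable, and now $D_{\mathrm{id}}(x,\mu)<0$. All vertices are regular. This is an id-seed without hard constraints, and Lemma 2 applies. ∎

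**Priors on ordered labels.** Let $L=\{0,\dots,k-1\}$. Let $\Gamma$ consist of the single potential $\sigma(|a-b|)$, where $\sigma$ is nondecreasing and $\sigma(0)=0<\sigma(1)$.

**Theorem 5.** *Suppose that some $n\ge2$ satisfies $2n<k$, $\sigma(n+1)>\sigma(1)$ and $\sigma(2n)<2\sigma(n)$. Then for all $\beta,\gamma$ the LP is not tight on some $(\beta,\gamma)$-stable instance, and no pseudo-polynomial robust algorithm exists unless P = NP. If also $\sigma(2n)=\sigma(n)$, the same holds for certified algorithms.*

*Proof.* For $0\le i<n$, consider the box $\{i,i+n\}\times\{i+1,i+n+1\}$. The minimizers of the potential on it are $(i,i+1)$, $(i+n,i+n+1)$, and possibly $(i+n,i+1)$. Minimizing $\mathbf 1[s_1=i+n]-\mathbf 1[s_2=i+n+1]$ removes the last tuple. Composing these $n$ relations defines $\{(0,n),(n,2n)\}$.

Place this hard constraint and one factor of weight 1 on two vertices, and take $g=(0,n)$. Both feasible labelings have potential $\sigma(n)$, which gives (S1). Use the uniform distribution on the hard constraint, and the uniform distribution on $\{(n,n),(0,2n)\}$ for the factor. Then $D_{\mathrm{id}}(x,\mu)=\sigma(2n)/2-\sigma(n)<0$. If $\sigma(2n)=\sigma(n)$, then $D_\varphi(x,\mu)=-\sigma(n)/(2\beta)<0$. Both vertices are regular, so Lemma 2 applies. ∎

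Every $\sigma(t)=o(t)$ other than a Potts prior satisfies the first hypothesis for large $k$. Every eventually constant one also satisfies the second. For example, both conclusions hold for $\min(|a-b|,2)$ on five labels.

The word "robust" cannot be dropped from Theorem 4. Take $k=5$ and $\sigma=(0,2,3,4,5)$. Theorem 5 with $n=2$ rules out robust algorithms for all $\beta,\gamma$. However, the increments of $\sigma$ lie in $[1,2]$, so for $(\beta,\gamma)=(2,1)$ we have $\psi(\sigma(t)-\sigma(t'))\le t-t'$. The optimum of a $(2,1)$-stable instance is therefore also the unique optimum after $\sigma(|a-b|)$ is replaced by $|a-b|$. One minimum cut finds it (Ishikawa, 2003). Angelidakis (2018, Chapter 11) asked for a gap between robust and non-robust algorithms, and in this example the gap is unbounded.

## 7 CONCLUSION

Three finite obstructions decide, for every constraint family, whether constant stability makes the LP tight. The same obstructions decide whether efficient robust or certified algorithms exist. For models that contain a metric, no efficient robust algorithm needs less stability than the LP.

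We have not optimized the constant $C(\Gamma)$. An explicit criterion for general real-valued potentials remains open. It is also open whether obstructed families are hard for algorithms that may behave arbitrarily on unstable inputs. For Max Cut, this is the original question of Bilu and Linial.

## A Supplementary Material

Sections A.1 and A.2 concern a constraint family and assume only that (O1) and (O2) fail. Section A.3 assumes that (O3) fails as well.

### A.1 Structure of the Relations

For tuples $s,t$ and a class $K$, let $s\triangleleft_Kt$ take the label $t_i$ wherever $(s_i,t_i)\in K$, and $s_i$ elsewhere. A *fusion* of $s$ towards $t$ is either $s\triangleleft_Kt$ for some class $K$, or $s[i\to t_i]$ for a free arc $(s_i,t_i)$. A set of tuples is *closed* if it contains all fusions of its members.

**Lemma A.1.** *Every $R\in\Gamma$ is closed. Hence so are all restrictions and their projections.*

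*Proof.* Let $s,t\in R$, and let $J$ be the set of coordinates that the fusion changes. View the tuples of $R\cap\prod_i\{s_i,t_i\}$ as 0/1 vectors on the coordinates where $s$ and $t$ differ, with $s=\mathbf 0$ and $t=\mathbf 1$. An edge of their convex hull that changes at least two coordinates is a link: extend a functional exposing the edge by large costs on all other labels.

Among the vectors supported in $J$, choose $p$ with the most ones. Suppose that $p_j=0$ for some $j\in J$. Since $\mathbf 1$ is in the hull, some edge from $p$ to a vertex $q$ raises coordinate $j$. If it changes nothing else, $q$ contradicts the choice of $p$.

Otherwise the edge is a link. Then $(s_j,t_j)$ is not free, so the fusion is $s\triangleleft_Kt$, and all arcs $(p_i,q_i)$ lie in $K$. No coordinate outside $J$ is raised, by the definition of $J$. No coordinate in $J$ is lowered, since $K\ne-K$. Again $q$ contradicts the choice of $p$. ∎

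A *test on $A$* is the projection $P$ of a restriction onto two distinct coordinates, such that the first projection of $P$ is $A$. Write $N(a)=\{y:(a,y)\in P\}$. Tests have two properties.

- **(T1)** If $(a,y),(a',y')\in P$ and at least one of $(a,y'),(a',y)$ is not in $P$, then $(a,a')\sim(y,y')$.
- **(T2)** Let $(b,y)\in P$, $(b,c)\in K$ and $(y,y')\in-K$, where $c$ and $y'$ lie in the respective projections. Then $(c,y)\in P$ or $(b,y')\in P$.

If (T1) failed, a fusion would produce the missing pair. If (T2) failed, lifting $(b,y)$ to a tuple of the restriction would give (O2).

**Lemma A.2.** *Two labels are twins in $A$ if and only if they have the same neighborhood in every test on $A$. If $b,c$ are not twins in $A$, then:*

1. *They are not twins in any subset of $A$ containing both.*
2. *For every twin $c'$ of $c$ in $A$, we have $(b,c)\sim(b,c')$. In particular, $(b,c)$ is not free.*

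*Proof.* Choose a tournament on $L$ that contains one class from each pair $\{K,-K\}$ and one direction of each free pair. Let $a\vee b$ and $a\wedge b$ be the head and tail of the arc between $a$ and $b$, with $a\vee a=a\wedge a=a$. Applied coordinatewise, both operations are compositions of fusions. Hence closed sets are preserved by

$$\mathrm{maj}(s,t,t')=\big((s\wedge t)\vee(t\wedge t')\big)\vee(s\wedge t').$$

Since $a\vee(a\wedge b)=a$, this operation returns the majority label wherever two arguments agree.

Twins clearly have equal neighborhoods. Conversely, suppose that a restriction $S$ has $i$-th projection $A$, and that $s\in S$ has $s_i=a$ and $s[i\to a']\notin S$ for some $a'\in A$. Among the tuples $t\in S$ with $t_i=a'$, choose one agreeing with $s$ in the most coordinates. Pick $j\ne i$ with $t_j\ne s_j$. No $t'\in S$ has $(t'_i,t'_j)=(a',s_j)$, since $\mathrm{maj}(s,t,t')$ would then improve on $t$. So the test on coordinates $i,j$ separates $a$ from $a'$.

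For item 1, shrink the $i$-th side of the box. For item 2, take a test with $N(b)\ne N(c)=N(c')$. Choose $y\in N(b)$ and $y'\in N(c)$, not both in $N(b)\cap N(c)$. By (T1), both $(b,c)$ and $(b,c')$ lie in the class of $(y,y')$. ∎

**Lemma A.3.** *Let $(a,b,c)$ be a chain in $A$ with arcs in $K$.*

*(i) For some $(y,y')\in K$, the relation $\{(a,y),(b,y'),(c,y')\}$ is definable.*

*(ii) For $d\in A\setminus\{b,c\}$, either $(a,d)\in K$ or $(b,d)\sim(c,d)$. For $d\in A\setminus\{a,b\}$, either $(d,c)\in K$ or $(a,d)\sim(b,d)$. In particular, $(a,c)\in K$.*

*(iii) If $d\in A\setminus\{a,b,c\}$ and $(b,d)\notin K\cup-K$, then either $(a,d),(d,c)\in K$, or $(a,d)\sim(b,d)\sim(c,d)$.*

*Proof.* Take a test $P$ on $A$ with $N(a)\ne N(b)$. We first find $(y,y')\in K$ such that

$$(a,y),(b,y'),(c,y')\in P,\quad\text{and either }(a,y')\notin P\text{ or }(b,y),(c,y)\notin P.\tag{4}$$

Suppose first that there is $y\in N(a)\setminus N(b)$. Take any $y'\in N(b)$. Then (T1) gives $(y,y')\in K$, and (T2) at $(b,y')$ gives $(c,y')\in P$. If $(c,y)$ were in $P$, then (T1) would give $(b,c)\sim(y',y)$, contradicting $K\ne-K$. So (4) holds.

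Otherwise take $y\in N(a)$ and $z\in N(b)\setminus N(a)$. If $z\in N(c)$, put $y'=z$. If not, take any $y'\in N(c)$. Then (T1) gives $(z,y')\in K$, and (T2) at $(b,z)$ gives $(b,y')\in P$. Moreover $(a,y')\notin P$, since otherwise (T1) would give $(y',z)\in K$. In both subcases $y'$ lies in $N(b)\cap N(c)$ but not in $N(a)$. So (T1) gives $(y,y')\in K$, and (4) holds.

(i) Restrict $P$ to $\{a,b,c\}\times\{y,y'\}$. By (4), the function $\mathbf 1[s_2=y]-\mathbf 1[s_1=a]$ is either nonnegative or nonpositive on this set. It vanishes exactly on the three required pairs. Minimize it or its negative.

(ii) Let $d\notin\{b,c\}$. We apply (T1) in each of four cases.

- If $(d,y')\notin P$, take $z\in N(d)$. Then $(b,d)\sim(y',z)\sim(c,d)$.
- If $(d,y')\in P$ and $(a,y')\notin P$, then $(a,d)\sim(y,y')$.
- If $(d,y')\in P$ and $(d,y)\notin P$, then again $(a,d)\sim(y,y')$.
- Otherwise $(d,y)\in P$, and (4) gives $(b,y),(c,y)\notin P$. Then $(b,d)\sim(y',y)\sim(c,d)$.

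This proves the first statement. The second is the first for the reversed chain. Taking $d=a$ in the first gives $(a,c)\in K$.

(iii) If $(a,d)\in K$, then $(a,d)\not\sim(b,d)$, so (ii) gives $(d,c)\in K$. The converse is symmetric. If neither arc is in $K$, then (ii) gives both equivalences. ∎

### A.2 Selection and Cores

Fix a nonempty set $A$, and let $\mathrm{ext}(A)$ be its set of non-middle labels.

Suppose that a nonempty $B\subseteq A$ contains no two twins of $A$. Then no arc within $B$ is free, and any two consecutive arcs of one class within $B$ form a chain, both in $B$ and in $A$. By Lemma A.3(ii), each class is a strict partial order on $B$. Hence $\max_K(B)$ is nonempty, and $\mathrm{Select}$ ends with exactly one label.

Call such a set $B$ *faithful* if each of its labels that is middle in $A$ is also middle in $B$.

**Lemma A.4.** *Every set of representatives of the twin classes of $A$ is faithful. If $B$ is faithful, so is $\max_K(B)$. Every faithful set meets $\mathrm{ext}(A)$, and the possible outputs of $\mathrm{Select}(A,\cdot)$ are exactly the labels of $\mathrm{ext}(A)$.*

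*Proof.* By Lemma A.2, the ends of a chain can be replaced by their representatives. This gives the first claim.

For the second, let $b\in\max_K(B)$ be the middle of a chain $(a,b,c)$ in $B$, with arcs in $K'$. Since $b$ is maximal, $K'\ne\pm K$. If $a$ is not maximal, choose $d\in\max_K(B)$ with $(a,d)\in K$. Then $d\notin\{a,b,c\}$, $(a,d)\notin K'$, and $(a,d)\not\sim(b,d)$. Lemma A.3(ii) gives $(b,d)\sim(c,d)$ and $(d,c)\in K'$. So $(d,b,c)$ is a chain. The end $c$ can be replaced in the same way, and $b$ is middle in $\max_K(B)$.

Applying $\max_{\pm K_j}$ for every $j$ reduces a faithful set to a faithful singleton, whose label cannot be middle in $A$. Conversely, let $a\in\mathrm{ext}(A)$, and choose representatives $B$ that include $a$. For each $j$, at least one of the classes $\pm K_j$ has no arc from $a$ into $B$. With these signs, $a$ is selected. ∎

**Lemma A.5.** *Every middle label $b$ of $A$ is the middle of a chain in $A$ whose ends lie in $\mathrm{ext}(A)$.*

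*Proof.* Let $B$ be a minimal faithful set containing $b$. If $b$ has an arc of a class $K$ into $B$, then it also has an arc of $-K$ into $B$. Otherwise $\max_{-K}(B)$ would be a smaller faithful set containing $b$.

Choose $d\in B\cap\mathrm{ext}(A)$, and let $K$ be the class of $(b,d)$. Choose $d'\in\max_{-K}(B)\cap\mathrm{ext}(A)$, and let $K'$ be the class of $(b,d')$. The choice of $d'$ gives $K'\ne K$. If $K'=-K$, then $(d',b,d)$ is the required chain.

Suppose that $K'\ne\pm K$. By the first paragraph, $B$ contains a chain $(a',b,d')$. Apply Lemma A.3(iii) to this chain and to $d$. Since $d$ is not middle, we get $(d',d)\in K$. Likewise, $B$ contains a chain $(a,b,d)$, and applying the lemma to it and to $d'$ gives $(d,d')\in K'$. Thus $K'=-K$, a contradiction. ∎

**Lemma A.6.** *The core does not depend on the order of deletions, and $A^\circ=\mathrm{ext}(A)^\circ$. If $A^\circ\subseteq B\subseteq A$, then $B^\circ=A^\circ$.*

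*Proof.* By Lemmas A.5 and A.2, a middle label of $A$ stays middle when other middle labels of $A$ are deleted. So any two first deletions commute. Induction on $|A|$ gives independence of the order, and hence $A^\circ=\mathrm{ext}(A)^\circ$.

For the last claim, it suffices to prove $(A\setminus\{c\})^\circ=A^\circ$ for each $c\in A\setminus A^\circ$. We use induction on $|A|$. The claim is clear if $c$ is middle in $A$.

Otherwise, let $b$ be a middle label of $A$, and consider a sequence of deletions starting with $b$. At some later point $c$ is deleted as the middle of a chain. That triple is not a chain in $A$, so one of its ends $c'$ is a twin of $c$ in $A$. By Lemma A.2, $c'$ can replace $c$ in any chain of $A$ with middle $b$. Hence $b$ is middle in $A\setminus\{c\}$, and

$$(A\setminus\{c\})^\circ=(A\setminus\{b,c\})^\circ=(A\setminus\{b\})^\circ=A^\circ.$$

The middle equality is the induction hypothesis. ∎

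Since $A^\circ$ has no middle labels, Lemma A.4 shows that $\rho_A$ has support exactly $A^\circ$.

### A.3 Proof of Lemma 1

Call $S\subseteq R$ a *face* if, whenever $s,t\in S$ and $s',t'\in R$ satisfy $\{s_i,t_i\}=\{s'_i,t'_i\}$ for all $i$, we have $s',t'\in S$. The intersection of a face with a box is a face.

**Lemma A.7.** *Let $S$ be a nonempty face with projections $A_1,\dots,A_r$. For every $\omega$ and all choices of representatives, $(\mathrm{Select}(A_i^\circ,\omega))_i\in S$.*

*Proof.* The set $S$ is closed, because the tuple complementary to a fusion of $s$ towards $t$ is a fusion of $t$ towards $s$, and both lie in $R$.

It is also invariant under swapping twins $a,a'$ of $A_i$. To see this, take $s,t\in S$ with $s_i=a$ and $t_i=a'$. The restriction $R\cap\prod_jA_j$ has $i$-th projection $A_i$, so it contains $s[i\to a']$ and $t[i\to a]$. Both tuples then lie in $S$.

We first run $\mathrm{Select}$ on the sets $A_i$ themselves. We show that its current sets $B_i$ are always the projections of $S\cap\prod_iB_i$. At the start this follows from invariance under twins.

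Consider a step with class $K$, and let $a\in\max_K(B_j)$. Take $s\in S\cap\prod_iB_i$ with $s_j=a$. While some $s_i$ is not maximal, choose $t\in S\cap\prod_iB_i$ with $(s_i,t_i)\in K$, and replace $s$ by $s\triangleleft_Kt$. Coordinates only move up in a finite partial order, and $s_j$ never moves. So we end in $S\cap\prod_i\max_K(B_i)$ with $s_j=a$. This maintains the invariant, and hence $(\mathrm{Select}(A_i,\omega))_i\in S$.

By Lemma A.4, the face $S\cap\prod_i\mathrm{ext}(A_i)$ therefore has projections $\mathrm{ext}(A_i)$. Iterating shows that the face $S\cap\prod_iA_i^\circ$ has projections $A_i^\circ$. Apply the preceding argument to this face. ∎

**Lemma A.8.** *Suppose that $R\in\Gamma$ meets the box $\prod_iA_i$. Then at least one of the following holds.*

1. *$(\mathrm{Select}(A_i^\circ,\omega))_i\in R$ with positive probability.*
2. *For some $i$ and $b\in A_i$, every tuple of the box with $i$-th coordinate $b$ lies in $R$.*

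*Proof.* Suppose first that there is $s\in R\cap\prod_iA_i^\circ$. Choose representatives $B_i\ni s_i$. We choose the signs one at a time so that $R$ keeps meeting $\prod_iB_i$.

For the next class $K$, form $s^+$ by moving each coordinate outside $\max_K(B_i)$ into that set along an arc of $K$. Form $s^-$ in the same way with $-K$. Since cores have no middle labels, the two moves change disjoint sets of coordinates. As (O2) fails, $s^+\in R$ or $s^-\in R$. Choose the corresponding sign and continue with that tuple. This gives item 1.

Now suppose that $R$ misses $\prod_iA_i^\circ$. Apply $\mathrm{ext}$ repeatedly to each $A_i$ until its core is reached. Give the labels of the core *height* 0, those deleted in the last round height 1, and so on. By Lemma A.5, each label of positive height is the middle of a chain whose ends have smaller height. The height of a tuple is the sum of the heights of its labels.

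Take $s\in R\cap\prod_iA_i$ of least height. Some coordinate $s_i=b$ has positive height. Let $(a,b,c)$ be a chain with lower ends. Write tuples as $(z,t)$, where $z$ is coordinate $i$ and $t\in\prod_{j\ne i}A_j$. Call $t$ *good* if

$$(b,t)\in R,\qquad(a,t)\notin R,\qquad(c,t)\notin R.$$

Since (O3) fails, if $t$ is good and $t'$ differs from $t$ in one coordinate, then $(b,t')\in R$.

Write $s=(b,t^0)$. By minimality, $t^0$ is good. It also has height 0, since otherwise we could lower one of its coordinates. If $t'$ has height 0 and differs in one coordinate from a good tuple, then $(b,t')\in R$, and minimality makes $t'$ good. So every $t$ of height 0 is good.

We extend this to all $t$ by induction on height. Suppose that $t_j$ has positive height, with chain $(a_j,t_j,c_j)$ and lower ends. Both $t[j\to a_j]$ and $t[j\to c_j]$ are good, so $(b,t)\in R$. Suppose that $(a,t)\in R$. Fix all coordinates other than $i,j$ and apply (T1). This gives

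$$(t_j,a_j)\sim(a,b)\sim(t_j,c_j).$$

The outer arcs lie in opposite classes, so this would be (O1). Hence $(a,t)\notin R$, and likewise $(c,t)\notin R$. Thus every $t$ is good, which gives item 2. ∎

*Proof of Lemma 1.* Draining lowers only coordinates in the current support. It therefore has at most $k$ phases of constant velocity, and the remaining mass at time $\tau$ is $1-\tau$. Hence

$$\Pr[h(u)=a]=\int_0^1\rho_{\operatorname{supp}y_u(\tau)}(a)\,d\tau=x_u(a).$$

Fix $R\in\Gamma$ and a distribution $\mu$ on $L^r$ with marginals $x_1,\dots,x_r$. Let $G(\mu)$ be the probability that the rounded tuple lies in $R$. We first prove two qualitative statements.

*If $\mu(R)>0$, then $G(\mu)>0$.* Apply Lemma A.8 with $A_i=\operatorname{supp}x_i$. In its first case, use that the supports equal $A_i$ during an initial interval of positive length. In its second case, $G(\mu)\ge x_i(b)>0$.

*If $\mu(R)=1$, then $G(\mu)=1$.* Let $\mathcal C$ be the closed cone of marginal vectors of nonnegative measures on $R$. Put $Y(\tau)=(y_i(\tau))_i$, so that $Y(0)\in\mathcal C$.

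Suppose that $Y(\tau)\in\mathcal C$ with $\tau<1$. Choose a representing measure $\nu$ of maximal support $S$. Then $S$ is a face, because a little mass can be moved from $s,t$ to $s',t'$ without changing the marginals. Its projections are the sets $\operatorname{supp}y_i(\tau)$. By Lemma A.7, the law $\nu'$ of the tuple selected at time $\tau$ is supported on $S$. For small $\delta>0$, the measure $\nu-\delta\nu'$ is thus nonnegative and represents $Y(\tau+\delta)$. Since $\mathcal C$ is closed and $Y$ is continuous, $Y(\tau)\in\mathcal C$ at all times. The selected tuple therefore always lies in $R$.

It remains to obtain a uniform constant. A *flag* is a sequence $L=A_1\supset\dots\supset A_k$ of nonempty sets with strict inclusions. Draining writes each distribution $x$ as

$$x=\sum_j\lambda_j\rho_{A_j}$$

for some flag, where the $\lambda_j\ge0$ are the phase lengths, padded with zeros. Conversely, any such representation describes the draining of $x$. Indeed, subtract its terms in order. While term $j$ is being subtracted, the support of the remainder lies between $A_j^\circ$ and $A_j$. By Lemma A.6 its core is $A_j^\circ$, so the velocity is the prescribed one.

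Fix a flag for each of the $r$ coordinates. The tuples $(\mu,\lambda^1,\dots,\lambda^r)$ in which $\lambda^i$ represents the $i$-th marginal of $\mu$ form a polytope. On this polytope, $G$ is a fixed linear combination of the lengths of intersections of phase intervals. The endpoints of these intervals are linear in the $\lambda^i$. Subdividing by the order of the endpoints gives finitely many closed polytopes on which $G$ is affine.

There are finitely many relations and flags, so there are finitely many vertices of these polytopes in total. By the two qualitative statements, one integer $C$ satisfies

$$1-G(\mu)\le C\,(1-\mu(R))\qquad\text{and}\qquad\mu(R)\le C\,G(\mu)$$

at all these vertices. Both inequalities are affine on each polytope, so they hold everywhere. ∎

### A.4 Proof of Lemma 2

**Gadgets.** Every nonempty definable relation $P$ has a *gadget*. This is an instance with distinguished vertices, called ports, and a set $Z$ of labelings with three properties:

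- The restrictions of $Z$ to the ports are exactly $P$.
- All labelings in $Z$ have the same total node cost and the same value on each factor.
- In every $(\beta,\gamma)$-perturbation, each labeling outside $Z$ costs at least 1 more than those in $Z$.

This follows by induction on Definition 5. A box needs only node costs. For the minimizers of $\theta$ on a box, use one factor of large weight and still larger node costs outside the box. For a conjunction, add the gadgets, keeping their non-port vertices disjoint. For a projection, forget ports. For the minimizers of $\lambda$, add a large multiple of $\lambda$ to a still larger multiple of the gadget.

Relative to a labeling in $Z$, a gadget contributes 0 to each of $D_\psi$, $D_{\mathrm{id}}$, $D_\varphi$ on $Z$. Elsewhere it contributes at least 1 and at most a constant.

**Failure of the LP.** By (S1), there is a constant $M_1$ such that every labeling $h$ of the seed satisfies

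$$D^*(h):=D_\psi(h)+M_1\cdot\#\{\text{hard constraints violated by }h\}\ge0.$$

Replace each hard constraint by $M_1$ times its gadget, and extend $g$ by labelings from the sets $Z$. Then $D_\psi\ge0$ everywhere. The LP point extends by mixtures of labelings from the sets $Z$, and it has $D_{\mathrm{id}}\le D_\xi<0$. Add a small positive node cost to every label that differs from $g$. The instance becomes stable, and the LP value stays below $Q(g)$.

**Normalizing Sparsest Cut.** Write $p_T=|T|/n$. For every fixed rational $\varepsilon>0$, the Fact in Section 3.4 makes it NP-hard to distinguish two cases:

- *Dense:* $\kappa(T)\ge p_T(1-p_T)$ for every $T$.
- *Sparse:* $\kappa(T)\le\varepsilon p_T$ for some $T$ with $0<p_T\le1/2$.

To see this, apply the Fact with gap $2/\varepsilon$ and rescale the capacities, which gives the sparse bound $\varepsilon p_T/2$. Then cap the capacities at 1 and round them up to multiples of $\varepsilon/n^3$. This preserves the dense case, and it adds at most $\varepsilon/(4n)\le\varepsilon p_T/4$ to a cut.

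**Construction.** Let $N\ge2$ be a common denominator of the LP point of the seed. For each vertex $u$, list labels $\ell_u(1),\dots,\ell_u(N)$ with empirical distribution $x_u$. For each factor or hard constraint $e$, list tuples $t^{e,1},\dots,t^{e,N}$ with empirical distribution $\mu_e$. Since the marginals agree, there are permutations $\pi_{e,i}$ of $[N]$ with

$$t^{e,j}_i=\ell_{e_i}(\pi_{e,i}(j)).$$

By (S3), we can order the tuples so that $\pi_{e,i}$ is the identity whenever $e_i$ is not regular. A permutation acts on $z\in W^N$ by $(\pi z)_{\pi(j)}=z_j$.

The new instance has a vertex $(u,z)$ for every seed vertex $u$ and every $z\in W^N$. For each $z$ it contains the following terms, all scaled by $n^{-N}$.

1. The node costs $c_u$ at $(u,z)$.
2. A copy of each factor $e$ on the vertices $(e_i,\pi_{e,i}z)$. Each hard constraint is copied in the same way, as $M_1$ times its gadget.
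3. For each regular $u$, each $j\in[N]$ and each pair $\{v,v'\}\subseteq W$, a gadget for equality on $\{g(u)\}\cup\operatorname{supp}x_u$. It joins $(u,z[j\to v])$ to $(u,z[j\to v'])$ and is multiplied by $M_2\kappa(v,v')$.

Every gadget has fresh non-port vertices. Set $\hat g(u,z)=g(u)$, and extend $\hat g$ by labelings from the sets $Z$. The constant $M_2$ is chosen next, and $\varepsilon$ after it.

**Dense case.** For any $f:W\to L$, summing the cut bound over the sets $f^{-1}(a)$ gives

$$\Pr_{v,v'}[f(v)\ne f(v')]\le2\sum_{\{v,v'\}}\kappa(v,v')\,\mathbf 1[f(v)\ne f(v')],\tag{5}$$

where $v,v'$ on the left are independent and uniform. For a labeling $F$, put

$$B=\sum_{u\text{ regular}}\ \sum_{j=1}^N\ \mathbb E_z\sum_{\{v,v'\}}\kappa(v,v')\,\mathbf 1\big[F(u,z[j\to v])\ne F(u,z[j\to v'])\big].$$

Let $z,z'$ be independent and uniform. Change $z$ into $z'$ one coordinate at a time and apply (5). This gives

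$$\sum_{u\text{ regular}}\Pr[F(u,z)\ne F(u,z')]\le2B.$$

For every permutation $\pi$, comparing both sides with $F(u,z')$ gives

$$\Pr[F(u,\pi z)\ne F(u,z)]\le2\Pr[F(u,z)\ne F(u,z')].$$

So for each $e$, the tuples $(F(e_i,\pi_{e,i}z))_i$ and $(F(e_i,z))_i$ differ with probability at most $4B$.

Let $\Lambda$ be the sum, over all factors and hard constraints, of the maximum minus the minimum of the corresponding term of $D^*$. The equality gadgets contribute at least $M_2B$. With $M_2=4\Lambda$ we obtain

$$D_\psi(F)\ge\mathbb E_z\,D^*(F(\cdot,z))-4\Lambda B+M_2B\ge0.$$

**Sparse case.** Let $T$ be the sparse set and $p=p_T$. If exactly one index $j$ has $z_j\in T$, set $F(u,z)=\ell_u(j)$. Otherwise set $F(u,z)=g(u)$.

In the first situation, the copy of $e$ indexed by $z$ sees the tuple $t^{e,j}$. In the second it sees $g(e)$. All hard constraints are therefore satisfied. The ports of an equality gadget can disagree only if $\{v,v'\}$ crosses $T$. Extend $F$ by a labeling from $Z$ in each gadget whose relation is satisfied, and arbitrarily in the others. Then

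$$D_\xi(F)\le Np(1-p)^{N-1}D_\xi(x,\mu)+M_3\,\varepsilon p,$$

where $M_3$ depends only on the seed and on $\beta,\gamma$. Since $1/n\le p\le1/2$, a small enough constant $\varepsilon$ gives $D_\xi(F)\le-\delta/n$ for a rational constant $\delta>0$.

**Strictness and size.** Let $n'$ be the number of vertices of the new instance. Add $\delta/(2nn')$ to the node cost of every label that differs from $\hat g$. In the dense case, $D_\psi(F)>0$ for all $F\ne\hat g$, so the instance is stable. In the sparse case, $D_\xi(F)$ remains negative.

The seed is fixed, so the instance has polynomial size. Its costs and weights are polynomially bounded and have a polynomially bounded common denominator. Scaling turns them into integers that can be written in unary. ∎
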